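# Computing the weights in model averaging with averaging covariance matrix

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We ask when the cubic criterion of model averaging with averaging covariance matrix can be minimized.
- For nested models with leverages of order $\tilde p/n$, the problem turns from easy to NP-hard when the largest dimension $\tilde p$ is of order $n^{2/3}$.
- Without nesting, it is NP-hard even for small models.
- We find the best polynomial-time accuracy, as a power of the largest leverage, in both cases.

**Abstract**

Zhao, Zhang and Gao (2016) choose model averaging weights by minimizing a nonconvex cubic criterion. This article asks when the minimum can be computed. Suppose that the leverages are $O(\tilde p/n)$, where $\tilde p$ is the largest model dimension. For nested models, large $n$ and $\tilde p$ below a small multiple of $n^{2/3}$, every stationary point is a global minimizer for every response vector, and iterated isotonic regression converges geometrically to the minimum. At a large multiple of $n^{2/3}$, minimization is NP-hard in the worst case. Without nesting, it is NP-hard even when $\tilde p$ is an arbitrarily small power of $n$. When the largest leverage $\rho$ is at most $1/72$, relative errors of $O(\rho^4)$ for nested models and $O(\rho^2)$ for arbitrary models are attainable in polynomial time. Neither exponent can be raised unless P = NP.

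*JEL classification:* C13, C61

*Keywords:* Computational complexity; Heteroscedasticity; Isotonic regression; Model averaging

## 1. Introduction

Most optimal model averaging methods obtain their weights from a convex quadratic program. This is true of Mallows model averaging (Hansen, 2007; Wan et al., 2010; Peng, 2025) and of its heteroscedastic counterparts (Hansen and Racine, 2012; Liu and Okui, 2013). Model averaging with averaging covariance matrix (MAACM), due to Zhao et al. (2016), is an exception. It estimates the error variances from the averaged residuals, which makes the criterion cubic. The optimality theorem for MAACM concerns a global minimizer, whereas its authors recommend local solvers and report that these work well even with very many models.

This article asks when that recommendation is justified. For nested models with leverages of order $\tilde p/n$, we find a threshold at $\tilde p\asymp n^{2/3}$. Below it, the criterion has no spurious stationary point for any response vector, although it need not be convex. Above it, there can be exponentially many local minimizers, and minimization is NP-hard. Non-nested problems are NP-hard even under the design conditions of Zhao et al. (2016). For small leverage, we also bound the error of every stationary point, and show that no polynomial-time algorithm improves the exponent in the bound unless P = NP.

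The closest work we know is Chen et al. (2023), who reduce the stacking of nested models with known variance to one isotonic regression. We use their change of variables, but the MAACM criterion is not separable in it. Iterating isotonic regressions is the idea of the iterative convex minorant algorithm (Jongbloed, 1998), which was analyzed for convex objectives. Bach (2018) treats nonconvex isotonic problems under submodularity, and Forneron and Zhong (2025) obtain global convergence for nonconvex GMM under Jacobian conditions. Neither assumption is made here. The general scheme of de Klerk et al. (2006) for polynomials on a simplex takes time exponential in the inverse accuracy. Our hardness proof starts from the quadratic program of Motzkin and Straus (1965), in the regularized form of Bomze (1997). The new step is to realize that program with nested least squares fits of dimension $O(n^{2/3})$.

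Section 2 gives the positive results and Section 3 the matching hardness results. Proofs are in the Appendix.

## 2. The weight choice criterion and its stationary points

Let $y=\mu+\epsilon\in\mathbb R^n$, and consider $S\ge2$ candidate models. Model $s$ has $p_s\ge1$ regressors and projection matrix $P_{(s)}$, with diagonal elements $\rho^{(s)}_{ii}$. Put $\tilde p=\max_sp_s$ and $\rho=\max_{s,i}\rho_{ii}^{(s)}$. For $w$ in the unit simplex $\mathcal W$, define
$$P(w)=\sum_sw_sP_{(s)},\qquad \hat\mu(w)=P(w)y,\qquad e(w)=y-\hat\mu(w),$$
and let $\rho_i(w)$ be the $i$th diagonal element of $P(w)$. The MAACM criterion is
$$\hat C(w)=\sum_{i=1}^n\{1+2\rho_i(w)\}\,e_i^2(w).\tag{1}$$
Write $C^*=\min_{\mathcal W}\hat C$. We call $w$ *stationary* if $\nabla\hat C(w)^{\mathrm T}(w'-w)\ge0$ for all $w'\in\mathcal W$. Every local minimizer is stationary.

We treat the design as fixed. Let $L_n(w)=\|\hat\mu(w)-\mu\|^2$, $R_n(w)=EL_n(w)$ and $\xi_n=\inf_{\mathcal W}R_n$, and let $w_s^o$ be the $s$th vertex of $\mathcal W$. For nested models, ordered by size, put $K=\sum_i\{\rho_{ii}^{(S)}\}^2$. The first three conditions below are those of Zhao et al. (2016).

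**Condition (C.1).** The errors are independent, with mean zero and variances bounded away from zero. For some integer $G\geq1$, their moments of order $4G$ are bounded and $S\xi_n^{-2G}\sum_sR_n(w^o_s)^G\to0$.

**Condition (C.2).** There is a constant $c$ with $\rho_{ii}^{(s)}\le cp_s/n$ for all $i$ and $s$.

**Condition (C.3).** $\tilde p^2/n=O(1)$.

**Condition (C.4).** The models are nested and $\rho(1+2K)\le1/72$.

Condition (C.4) involves only the design. Since $K\le\rho\tilde p$, Condition (C.2) gives
$$\rho(1+2K)\le c\tilde p/n+2c^2\tilde p^3/n^2 .$$
Nested models satisfying (C.2) therefore satisfy (C.4) for large $n$ whenever $\tilde p\le\{n/(17c)\}^{2/3}$, and in particular under (C.3). The constant $1/72$ is conservative, and does not cover the sample sizes simulated by Zhao et al. (2016).

We next describe an algorithm for nested models. For $j=1,\dots,S-1$, let
$$a_j=w_1+\dots+w_j,\quad \Delta_j=P_{(j+1)}-P_{(j)},\quad z_j=\Delta_jy,\quad \zeta_j=\|z_j\|^2,\quad d_{ij}=(\Delta_j)_{ii}.$$
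The $\Delta_j$ are mutually orthogonal projections, and $a$ ranges over $\mathcal A=\{0\le a_1\le\dots\le a_{S-1}\le1\}$. Regarding everything as a function of $a$,
$$e=(I-P_{(S)})y+\sum_ja_jz_j,\qquad \rho_i=\rho_{ii}^{(S)}-\sum_ja_jd_{ij}.$$
At the current $a$, compute
$$\pi_j=\sum_id_{ij}e_i^2,\qquad g_j=\frac12\frac{\partial\hat C}{\partial a_j}=a_j\zeta_j+2\sum_i\rho_ie_iz_{ij}-\pi_j,\qquad\lambda_j=2\zeta_j+8\rho\pi_j,$$
where $z_{ij}$ is the $i$th element of $z_j$. The update is
$$a^+\in\operatorname*{argmin}_{a'\in\mathcal A}\Phi_a(a'-a),\qquad \Phi_a(v)=\sum_j(2g_jv_j+\lambda_jv_j^2).\tag{2}$$
This is the isotonic regression of $a_j-g_j/\lambda_j$ with weights $\lambda_j$, truncated to $[0,1]$. Coordinates with $\lambda_j=0$ have $g_j=0$ and can be skipped. Once the $z_j$ and $d_{ij}$ are stored, an update costs $O(nS)$ operations. Let $w^{[k]}$ be the weights after $k$ updates, starting from the largest model ($a=0$).

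**Theorem 1.** *Suppose that the models are nested and $\rho\le1/72$. Let $\eta=0$ if Condition (C.4) holds, and $\eta=648\rho^4$ otherwise. The following statements hold for every $y\in\mathbb R^n$.*

*(a) Every stationary $w$ satisfies $\hat C(w)\le C^*/(1-\eta)$.*

*(b) $\hat C(w^{[k]})\le\{(1-\eta)^{-1}+2\rho(18/19)^k\}\,C^*$ for all $k\geq0$.*

*(c) Under Condition (C.4), every stationary $w$ satisfies*
$$\hat C(w')\ge\hat C(w)+\tfrac14\|\hat\mu(w')-\hat\mu(w)\|^2\quad\text{for all }w'\in\mathcal W.$$

Under (C.4), then, all stationary points are global minimizers and give the same fitted values. Relative accuracy $\varepsilon$ takes $O\{\log(1/\varepsilon)\}$ updates, however many models there are and however small the $\zeta_j$ may be.

This is not a consequence of convexity. Take three nested models formed from the first three columns of a large Hadamard matrix, with $\zeta_1=0<\zeta_2$. Then (C.4) holds, but $\partial^2\hat C/\partial a_1^2=0$ and $\partial^2\hat C/\partial a_1\partial a_2=-4a_2\zeta_2/n$. The Hessian is indefinite whenever $a_2>0$.

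For arbitrary models we have a weaker guarantee.

**Proposition 1.** *Let the candidate models be arbitrary.*

*(a) If $\rho<1/2$, then $\hat C(w)\le C^*/(1-4\rho^2)$ at every stationary $w$. The same bound holds at every minimizer of the convex function $\sum_ie_i^2(w)/\{1-2\rho_i(w)\}$.*

*(b) Under Conditions (C.1)–(C.3), any sequence of stationary points $\tilde w$ satisfies $L_n(\tilde w)/\inf_{\mathcal W}L_n\to1$ in probability.*

The convex function in (a) is an observation-wise version of the criterion of Rice (1984), and minimizing it is a second-order cone program. Part (b) extends the theorem of Zhao et al. (2016) to the points that local solvers actually seek.

## 3. Computational hardness

An *instance* consists of a rational design matrix, a list of candidate models and a rational vector $y$. An algorithm has relative error $\varepsilon$ if it returns $w\in\mathcal W$ with $\hat C(w)\le(1+\varepsilon)C^*$.

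**Theorem 2.** *There is an absolute constant $\bar c$ such that the following statements hold for each fixed $\delta\in(0,1]$. Consider only instances that satisfy $\rho\le1/72$ and Condition (C.2) with $c=40$.*

*(a) For nested models with $\tilde p\le\bar c\,n^{2/3}$, attaining relative error $\rho^{4+\delta}$ is NP-hard.*

*(b) For arbitrary models with $\tilde p\le\bar c\,n^{\delta/3}$, attaining relative error $\rho^{2+\delta}$ is NP-hard.*

*(c) For every $S$ divisible by 3, each of these two classes contains an instance, of size polynomial in $S$, with at least $2^{S/3}-1$ local minimizers that are not global.*

Theorems 1 and 2(a) locate the threshold for nested models at $n^{2/3}$, up to a constant factor. They also show that the exponent 4 in Theorem 1 is the best possible for a polynomial-time algorithm, unless P = NP. Theorem 2(b) does the same for the exponent 2 in Proposition 1.

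The instances in (b) satisfy (C.3). The design conditions of Zhao et al. (2016) therefore make MAACM tractable for nested models but not in general. By Proposition 1(b), this difficulty does not affect asymptotic optimality when (C.1) also holds. Theorem 2 is a worst-case result, and does not say that typical data are hard.

## Appendix. Proofs

For $w,w'\in\mathcal W$, put $e=e(w)$, $f=e(w')-e$ and $h_i=\rho_i(w')-\rho_i(w)$. Residuals and leverages are affine in the weights, so expanding (1) gives the exact identity
$$\hat C(w')-\hat C(w)=\nabla\hat C(w)^{\mathrm T}(w'-w)+\sum_i\{1+2\rho_i(w')\}f_i^2+4\sum_ih_ie_if_i.\tag{A.1}$$

### A.1. Proof of Theorem 1

Fix $a,a'\in\mathcal A$. Let $v=a'-a$, let $v^2$ be its elementwise square, and put
$$V=\sum_j\zeta_jv_j^2=\|f\|^2,\qquad\Pi=\sum_j\pi_jv_j^2 .$$
Since $h_i=-\sum_jd_{ij}v_j$ and $\sum_jd_{ij}\le\rho$, we have $h_i^2\le\rho\sum_jd_{ij}v_j^2$. Hence
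$$4\Big|\sum_ih_ie_if_i\Big|\le4(\rho\Pi V)^{1/2}\le V/2+8\rho\Pi.$$
By (A.1) and $1+2\rho\le3/2$,
$$2g^{\mathrm T}v+V/2-8\rho\Pi\le\hat C(a')-\hat C(a)\le2g^{\mathrm T}v+2V+8\rho\Pi=\Phi_a(v).\tag{A.2}$$

The term $-8\rho\Pi$ carries the nonconvexity. We offset it by moving in a curved direction $v+\beta v^2$. Let $t_j=\sum_i\rho_ie_iz_{ij}$ and $T=\sum_jv_j^2t_j$. The formula for $g_j$ gives
$$g^{\mathrm T}v^2\le V+2T-\Pi .$$
We bound $T$ in two ways.

First, $z_j=\Delta_jz_j$ implies $z_{ij}^2\le d_{ij}\zeta_j$. As $\rho_i\le\rho_{ii}^{(S)}$, the Cauchy–Schwarz inequality gives $|t_j|\le(K\pi_j\zeta_j)^{1/2}$. Thus
$$2T\le2(K\Pi V)^{1/2}\le\Pi/2+2KV.$$
If (C.4) holds, set $\beta=9\rho$. Then
$$2\beta g^{\mathrm T}v^2\le18\rho(1+2K)V-9\rho\Pi\le V/4-9\rho\Pi .$$

Second, the $z_j$ are orthogonal and $|v_j|\le1$, so $T\le\rho\|e\|\,\|\sum_jv_j^2z_j\|\le\rho\|e\|V^{1/2}$. If (C.4) fails, set $\beta=9\rho/2$. Then
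$$2\beta g^{\mathrm T}v^2\le9\rho V+18\rho^2\|e\|V^{1/2}-9\rho\Pi\le V/4+648\rho^4\|e\|^2-9\rho\Pi .$$

Because $\|e\|^2\le\hat C(a)$, in both cases $\beta\le1/8$ and
$$2\beta g^{\mathrm T}v^2\le V/4-9\rho\Pi+\eta\hat C(a).\tag{A.3}$$

Let $\phi(x)=(x+\beta x^2)/18$ and $u_j=\phi(v_j)$. On $[-1,1]$ we have $0\le\phi'\le1$. The map $(x,x')\mapsto x+\phi(x'-x)$ is therefore nondecreasing in both arguments on $[0,1]^2$, and it sends $(0,0)$ to 0 and $(1,1)$ to 1. It follows that $a+u\in\mathcal A$.

Also $|u_j|\le|v_j|/12$, so $18\sum_j\lambda_ju_j^2\le V/4+\rho\Pi$. Combining this with (A.3) and the left side of (A.2),
$$18\,\Phi_a(u)\le2g^{\mathrm T}v+V/2-8\rho\Pi+\eta\hat C(a)\le\hat C(a')-(1-\eta)\hat C(a).$$
Taking $a'$ to be a global minimizer, we obtain
$$\Phi_a(a^+-a)\le\{C^*-(1-\eta)\hat C(a)\}/18\quad\text{for every }a\in\mathcal A.\tag{A.4}$$

If $a$ is stationary, the left side of (A.4) is nonnegative. This proves (a).

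For (b), let $C^\dagger=C^*/(1-\eta)$. The right side of (A.2) and (A.4) give
$$\hat C(a^+)-C^\dagger\le\{1-(1-\eta)/18\}\{\hat C(a)-C^\dagger\}.$$
The contraction factor lies in $(0,18/19]$. At the starting point,
$$\hat C\le(1+2\rho)\|(I-P_{(S)})y\|^2\le(1+2\rho)C^*,$$
and (b) follows by iteration. Rounding each $a_j$ down to a fine grid preserves the order, and the contraction prevents rounding errors from accumulating. The algorithm is thus also polynomial in the bit length of rational data.

For (c), stationarity gives $g^{\mathrm T}u\ge0$. By (A.3) with $\eta=0$, we get $2g^{\mathrm T}v\ge9\rho\Pi-V/4$. The left side of (A.2) is then at least $V/4$. ∎

### A.2. Proof of Proposition 1

If $w$ is stationary, then (A.1) and $|h_i|\le\rho$ give
$$\hat C(w')-\hat C(w)\ge\|f\|^2-4\rho\|e\|\|f\|\ge-4\rho^2\|e\|^2.\tag{A.5}$$
Since $\|e\|^2\le\hat C(w)$, the first claim of (a) follows. For the second, each summand is the square of an affine function divided by a positive affine function, and is therefore convex. The bound follows from
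$$1+2x\le(1-2x)^{-1}\le(1+2x)/(1-4\rho^2),\qquad0\le x\le\rho.$$

Under (C.1)–(C.3), Zhao et al. (2016, Eqs. (A.2), (A.3) and (A.7)) show that $\xi_n\to\infty$ and that, uniformly on $\mathcal W$,
$$L_n/R_n=1+o_p(1),\qquad\hat C=\|\epsilon\|^2+L_n+o_p(R_n).$$
(The union bound in their Eq. (A.9) should run over pairs of models. Condition (C.1) absorbs the extra factor $S$.) Here $\rho^2=O(1/n)$, so (A.5) gives
$$\hat C(\tilde w)-C^*\le8\rho^2\{\|\epsilon\|^2+L_n(\tilde w)\}=O_p(1)+o(1)L_n(\tilde w).$$
Hence $\{1-o_p(1)\}L_n(\tilde w)\le\{1+o_p(1)\}\inf_{\mathcal W}L_n+O_p(1)$, which proves (b). ∎

### A.3. Proof of Theorem 2

Take a graph on $S$ vertices with maximum degree at most 3. Let $A$ be its adjacency matrix and $\alpha$ the size of its largest independent set. Computing $\alpha$ is NP-hard (Garey et al., 1976), and $\min_{\mathcal W}w^{\mathrm T}(I+A)w=1/\alpha$ (Motzkin and Straus, 1965). Let $M=I+2A$. Then also
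$$\min_{\mathcal W}w^{\mathrm T}Mw=1/\alpha,$$
because $M\ge I+A$ entrywise and equal weights on a largest independent set give $1/\alpha$. We construct an instance whose criterion is nearly an affine function of $w^{\mathrm T}Mw$. All implied constants below are absolute.

**Step 1: the models.** The regressors form mutually orthogonal blocks $0,1,\dots,m$.

- In the nested case, $m=S-1$, model $s$ contains blocks $0,\dots,s-1$, and $a_j=w_1+\dots+w_j$.
- In the non-nested case, $m=S$, model $s$ contains blocks 0 and $s$, and $a_j=1-w_j$.

Put $a_0=0$. In both cases, the projection onto block $j$ has coefficient $1-a_j$ in $P(w)$. Moreover,
$$w^{\mathrm T}Mw=a^{\mathrm T}Ba+\ell^{\mathrm T}a+\text{const},$$
where $B$ and $\ell$ have bounded integer entries. The matrix $B$ equals $E^{\mathrm T}ME$, with $E$ a first-difference matrix or $-I$. It is thus symmetric, with at most 16 nonzero entries in each column.

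Divide the observations into cells of $N$ rows, where $N\ge S$ is even. Let $\chi_b$ be the vector that alternates between $1$ and $-1$ on cell $b$ and vanishes elsewhere. Each cell has numbers $r_b,x_{b1},\dots,x_{bm}$, and may have an *owner* $o(b)\in\{0,\dots,m\}$. Set
$$x_k=\sum_bx_{bk}\chi_b,\qquad y=\sum_br_b\chi_b+\sum_{k=1}^mx_k .$$
Block $j$ consists of the dummy variables of the cells owned by $j$, together with $x_j$ if $j\ge1$. With $D=35$, we will ensure that
$$\sum_bx_{bj}x_{bk}=D\,1\{j=k\},\qquad\sum_br_bx_{bk}=0.\tag{A.6}$$

All regressors are then orthogonal. On cell $b$, the residual vector is $(r_b+f_b)\chi_b$ and the leverage is $\omega_b/N$, where
$$f_b=\sum_kx_{bk}a_k,\qquad\omega_b=(1-a_{o(b)})+D^{-1}\sum_k(1-a_k)x_{bk}^2 .$$
The first term of $\omega_b$ is omitted if the cell has no owner. By (A.6), $0\le\omega_b\le2$, so $\rho\le2/N$. Also $\sum_bf_b^2=D\|a\|^2\le Dm$ and $\sum_br_bf_b=0$. Therefore
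$$\frac{\hat C(w)}N=\sum_br_b^2+D\|a\|^2+\frac2N\sum_b\omega_b(r_b^2+2r_bf_b)+O(S/N).\tag{A.7}$$

**Step 2: the cells.** We use four kinds of cell, and record what each contributes to the third term of (A.7). Unspecified numbers are zero, and cells have no owner unless one is stated.

*Pairs.* For each $k$, create 17 pairs of cells with $x_{bk}=1$. Assign one pair to each nonzero entry $q=(B-DI)_{jk}$ in column $k$. Its first cell has owner $j$ and $r_b=\theta=-qN/4$, and its second cell has $r_b=-\theta$. The pair contributes
$$\frac2N\big\{(1-a_j)(\theta^2+2\theta a_k)+2D^{-1}(1-a_k)\theta^2\big\}.$$
This equals $qa_ja_k$ plus an affine function whose slopes are $O(N)$. Each index occurs in at most 34 assigned pairs. The pairs therefore contribute
$$a^{\mathrm T}(B-DI)a+\sum_j\gamma_ja_j+\text{const},$$
where $|\gamma_j|+|\ell_j|\le c_1N$ for an absolute integer $c_1$.

*Centering cells.* Create $m$ cells, indexed by $b=1,\dots,m$, with $x_{bk}=1\{b=k\}-1/m$. They contribute nothing.

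*Common cells.* For an even $J\ge2$, create $mJ^2$ cells with $x_{bk}=1/(mJ)$ for all $k$. Half of them have owner 0 and $r_b=\theta_0$, and the others have $r_b=-\theta_0$. They contribute
$$\Gamma\sum_ka_k+\text{const},\qquad\Gamma=\frac2N\Big(J\theta_0-\frac{\theta_0^2}{Dm}\Big).$$
In the nested case, let $J$ be the least even positive integer with $mJ^2\ge c_1N^2$, and let $\theta_0=DmJ/2$. Then $mJ^2=O(N^2)$, and $\Gamma=DmJ^2/(2N)$ satisfies $c_1N\le\Gamma=O(N)$. Put $\Gamma_0=\Gamma$. In the non-nested case, let $J=2$, $\theta_0=0$ and $\Gamma_0=c_1N$.

*Tuning cells.* For each $j\geq1$, create one cell with owner $j$ and $r_b=\tau_j$. It contributes $2\tau_j^2(1-a_j)/N$. Let $\tau_j$ be the largest multiple of $1/N$ with
$$2\tau_j^2/N\le\gamma_j+\Gamma_0-\ell_j .$$
The right side is nonnegative and $O(N)$. Hence $\tau_j=O(N)$, and the two sides differ by $O(1/N)$.

The first three kinds of cell give Gram matrices $34I$, $I-\mathbf 1\mathbf 1^{\mathrm T}/m$ and $\mathbf 1\mathbf 1^{\mathrm T}/m$, which sum to $DI$. The terms $r_bx_{bk}$ cancel in pairs. Thus (A.6) holds.

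After summing the contributions, the coefficient of $a_j$ is $\ell_j+\Gamma-\Gamma_0+O(1/N)$. In the nested case $\Gamma=\Gamma_0$, and in the non-nested case $\sum_ja_j=S-1$ is constant. Consequently, for some $c_0$ that does not depend on $w$ and an absolute constant $c_2$,
$$\sup_{w\in\mathcal W}\big|\hat C(w)/N-c_0-w^{\mathrm T}Mw\big|\le c_2S/N.\tag{A.8}$$

**Step 3: the size of the instance.** Take $N=c_3S^{\lceil3/\delta\rceil}$, where $c_3\ge144$ is a large even integer depending only on $\delta$. The instance is rational and can be built in polynomial time, and $\rho\le1/72$.

The number of cells is $n/N=m(J^2+36)\le10mJ^2$. Every model has at least $mJ^2/2$ regressors. Hence $\rho\le2/N\le40p_s/n$ for all $s$, which is (C.2).

Also $\tilde p\le2n/N$. In the nested case $n/N=O(N^2)$, so $\tilde p=O(n^{2/3})$. In the non-nested case $\tilde p=O(S)=O(n^{\delta/3})$.

Finally, $C^*/N\le3\|y\|^2/N=3(\sum_br_b^2+Dm)$. The common cells add $D^2m(mJ^2)^2/4=O(SN^4)$ to $\sum_b r_b^2$ in the nested case and nothing otherwise. The remaining cells add $O(SN^2)$. Thus $C^*/N=O(SN^\nu)$, with $\nu=4$ in the nested case and $\nu=2$ in the non-nested case.

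**Step 4: parts (a) and (b).** Suppose that $\hat C(w)\le(1+\rho^{\nu+\delta})C^*$. By (A.8) and $\rho\le2/N$,
$$1/\alpha\le w^{\mathrm T}Mw\le1/\alpha+2c_2S/N+O(SN^{-\delta})<1/\alpha+1/S^2,$$
provided $c_3$ is large enough. Reciprocals of distinct integers in $\{1,\dots,S\}$ differ by more than $1/S^2$. Hence $\alpha=\lceil1/(w^{\mathrm T}Mw)\rceil$, and computing such a $w$ is NP-hard.

**Step 5: part (c).** Let $U$ be an independent set that is maximal under inclusion, and let $w^U$ put equal weights on it. Then $(Mw^U)_s=1/|U|$ for $s\in U$, and $(Mw^U)_s\ge2/|U|$ otherwise.

For $w=w^U+v\in\mathcal W$, we have $v_s\ge0$ outside $U$. Put $\bar v=\sum_{s\notin U}v_s$. Every edge has an endpoint outside $U$ and degrees are at most 3, so $v^{\mathrm T}Av\ge-6\bar v\|v\|$. Using $\sum_sv_s=0$, we obtain for $\|v\|\le1/(6S)$ that
$$w^{\mathrm T}Mw-1/|U|\ge\|v\|^2+\bar v\,(2/|U|-12\|v\|)\ge\|v\|^2 .$$

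Choose $c_3$ so that $2c_2S/N<1/(36S^2)$. By (A.8), the minimum of $\hat C$ over $\{w\in\mathcal W:\|w-w^U\|\le1/(6S)\}$ is not attained where $\|w-w^U\|=1/(6S)$. It is therefore attained at a local minimizer of $\hat C$ on $\mathcal W$. If $|U|<\alpha$, then $w^{\mathrm T}Mw>1/\alpha+1/S^2$ at that point, so by (A.8) the point is not a global minimizer.

The neighborhoods for different $U$ are disjoint, because their centers are at least $1/S$ apart. A disjoint union of $S/3$ paths on three vertices has $2^{S/3}$ maximal independent sets, and only one of them has size $\alpha$. This proves (c). ∎
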